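# Understanding How Much Information K-Means Centroids Can Create

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to analyze a stochastic encoder is to replace each input by the centroid of its cell. One might expect this to reduce the mutual information between input and representation, but the data processing inequality does not apply. We ask how much information the replacement can create. At a fixed point of Lloyd's algorithm, even one with nearly optimal distortion, the information can rise from almost zero to almost $\log K$. Optimal $K$-means centroids behave differently. For Gaussian encoders, doubling the standard deviation of the noise restores data processing up to a logarithmic remainder, for every source, dimension and number of cells. The factor two is best possible, and a larger universal factor removes the remainder. We also prove a sharp analogue for the rate-distortion function and treat log-normal and Boltzmann machine encoders.

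## 1 Introduction

Several generalization bounds for stochastic encoders involve the mutual information between an input $X$ and its representation $U$. Early bounds of this kind required finite alphabets (Shamir et al., 2010). To reach continuous inputs, Vera et al. (2019) follow Xu and Mannor (2012): they divide the input space into cells and move the mass of each cell to its centroid, obtaining a discrete law $P_X^D$. They bound the cross-entropy testing gap through the information that the encoder $q_{U|X}$ transmits under $P_X^D$, and then appeal to data processing to write

$$
\mathcal I(P_X^D;q_{U|X})\le \mathcal I(p_X;q_{U|X}).\tag{1}
$$

Data processing controls what the *original* representation reveals about the cell. The left side of (1) concerns a *new* representation, obtained by feeding the centroid to the encoder. Nearby inputs on opposite sides of a boundary can be sent to distant centroids, so the encoder may distinguish inputs that it previously confused. Since Vera et al. construct their cells numerically with a $K$-means iteration, it is natural to ask: **how much information can $K$-means create?**

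For Gaussian noise, the known comparisons need additional structure. A $1$-Lipschitz map of the input cannot increase the information (Aishwarya and Li, 2025), but quantizers are discontinuous. For log-concave inputs, (1) follows from a convex-order argument of the kind used by Yu (2009), but clustered data are far from log-concave. Continuity estimates (Polyanskiy and Wu, 2016) incur an error that grows with the distortion. The later work of Vera et al. (2020) likewise introduces a radius measuring the variation of the encoder within a cell. We know of no earlier comparison that is uniform over sources, dimensions and numbers of cells.

### 1.1 Our Contribution

We prove such a comparison for every quantizer that cannot be improved by relocating one centroid. Theorem 1 shows that twice the noise amplitude, or about 6 dB, compensates for quantization to leading order. Theorem 2 gives the same constant for the rate-distortion function. Theorem 3 shows that the constant is optimal in both statements, and that no comparison holds for general fixed points of Lloyd's algorithm.

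The main proof combines a dimension-free counting inequality for centroids with an interpolation of a capped mutual information. Relocation arguments are familiar from local search (Arya et al., 2004; Kanungo et al., 2004) and from the local theory of optimal quantizers (Graf et al., 2012). Here they are used to control information.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to specific encoders, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Representations and Quantization

Suppose that the encoder depends on $X$ through a parameter vector $T=\mathbf t(X)\in\mathbb R^m$ with law $P$. Our main example is $U=T+Z$, with $Z$ an independent standard Gaussian vector. Write

$$
\mathcal I_\sigma(T):=I(T;T+\sigma Z),
$$

so that $\mathcal I(p_X;q_{U|X})=\mathcal I_1(T)$.

A quantizer is a partition $\mathcal K_1,\dots,\mathcal K_K$ of $\mathbb R^m$, with masses $p_k=P(\mathcal K_k)>0$ and centroids $c_k=\mathbb E[T\mid T\in\mathcal K_k]$. Let $\hat T$ be the centroid of the cell containing $T$. If $\mathbf t$ is affine, then $c_k$ is the image of the corresponding input centroid, and $\mathcal I_1(\hat T)$ is exactly the left side of (1). For nonlinear $\mathbf t$, we take centroids in parameter space.

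**Definition 1 (Stable quantizer).** A quantizer is *stable* if, for every $k$ and every $z\in\mathbb R^m$,

$$
\mathbb E\min\Big\{\|T-z\|^2,\ \min_{j\ne k}\|T-c_j\|^2\Big\}\ge \mathbb E\|T-\hat T\|^2.\tag{2}
$$

Every optimal $K$-means quantizer is stable. Taking $z=c_k$ shows that a stable quantizer almost surely assigns points to a nearest centroid, so it is a fixed point of Lloyd's algorithm.

**Remark 1.** If representatives may be chosen freely, (1) is easy to arrange. In each cell, choose an input at which $\mathcal D(q_{U|X}(\cdot|x)\|q_U)$ is at most its cell average, and apply the variational bound on mutual information. Such representatives depend on the output law and the noise level. Our question concerns actual centroids.

## 3 Information Theoretic Bounds for Centroids

**Assumptions 1.** The source satisfies $\mathbb E\|T\|^2<\infty$ and the quantizer is stable.

**Theorem 1 (Data processing for centroids).** *Under Assumptions 1, with $I=\mathcal I_1(T)$,*

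$$
\mathcal I_2(\hat T)\le I+3\log(1+I)+9\tag{3}
$$

*and*

$$
\mathcal I_{48}(\hat T)\le I.\tag{4}
$$

Three features of these bounds deserve comment.

- **Uniformity.** They do not involve the dimension, the number of cells, the smallest cell mass or the distortion. Stability is scale invariant, so the same quantizer works at every noise level.

- **Unchanged noise.** Concavity in the signal-to-noise ratio (Lemma 5) gives a valid replacement for (1):
$$
\mathcal I_1(\hat T)\le\min\big\{48^2I,\ 4I+12\log(1+I)+36\big\}.
$$

- **Verification.** The proof of (4) uses only the Lloyd conditions and two explicit relocations per support point. On $n$ data points, it therefore suffices to test $2n$ relocations. If one improves the distortion, we accept it and resume Lloyd's algorithm. This procedure terminates, although we claim no polynomial bound on its number of rounds.

The same constant governs source coding. Let $R_T(D)=\inf\{I(T;A):\mathbb E\|T-A\|^2\le D\}$.

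**Theorem 2 (Rate-distortion bound).** *Under Assumptions 1, for every $D\ge0$,*

$$
R_{\hat T}(4D)\le R_T(D)+\log4.\tag{5}
$$

For optimal quantizers and codebooks of a fixed size, the analogous factor follows from the triangle inequality, as in two-level clustering (Guha et al., 2003). That argument does not give (5), because $R_T(D)$ can be much smaller than $\log K$ even when $D$ is much smaller than the $K$-means distortion.

**Theorem 3 (Tightness).**

*(a) For every $\sigma\in(0,2)$ there are $\eta>0$ and sources with optimal $K$-means quantizers such that, as $K\to\infty$,*

$$
\mathcal I_1(T)\le(1-\eta)\log K+\log2,\qquad \mathcal I_\sigma(\hat T)=(1-o(1))\log K.
$$

*For $\sigma=1$, any $\eta<5/12$ is possible.*

*(b) The factor $4$ multiplying $D$ in (5) cannot be reduced, even for optimal quantizers and with a larger additive constant.*

*(c) For every $K\ge2$ and $\sigma,\eta>0$, some source has a Lloyd fixed point whose distortion is at most $1+\eta$ times the optimum and for which*

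$$
\mathcal I_1(T)\le\eta,\qquad \mathcal I_\sigma(\hat T)\ge\log K-\eta.
$$

Thus (1) can fail by a factor approaching $12/7$ for optimal centroids, and by an arbitrary factor for nearly optimal ones.

## 4 Application to Stochastic Encoders

A multiplicative comparison holds beyond Gaussian noise.

**Corollary 1.** *Suppose that Assumptions 1 hold, $T$ takes values in a convex set $\Theta$, and the encoder has output densities $q_t$. If $0<a\le b$ and*

$$
-\log\int\sqrt{q_tq_{t'}}\ge a\|t-t'\|^2,\qquad \mathcal D(q_t\|q_{t'})\le b\|t-t'\|^2\tag{6}
$$

*for all $t,t'\in\Theta$, then $\mathcal I(P_{\hat T};q)\le576\,(b/a)\,\mathcal I(P;q)$.*

### 4.1 Normal and Log-Normal Encoders

For conditionally independent normal units with means $\mu_j(x)$ and fixed standard deviations $\sigma_j$, Theorem 1 applies to $T_j=\mu_j(X)/\sigma_j$. If the standard deviations depend on $x$ but stay in a compact subinterval of $(0,\infty)$, take $T=(\mu(X),\sigma(X))$. Both divergences in (6) add over units, so (6) holds with constants depending only on that interval. Taking logarithms of the outputs gives the same conclusions for the log-normal encoders of Achille and Soatto (2018).

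### 4.2 Restricted Boltzmann Machine Encoders

Let $T\in[-B,B]^m$ be the affine pre-activation of independent Bernoulli units, and put $\psi(s)=\log(1+e^s)$. For one unit, the Kullback-Leibler divergence is a Bregman divergence of $\psi$. The other divergence in (6) is

$$
\tfrac12\psi(s)+\tfrac12\psi(s')-\psi\big(\tfrac{s+s'}2\big).
$$

Since $1/(4\cosh^2(B/2))\le\psi''\le1/4$ on $[-B,B]$, Corollary 1 holds with $b/a=4\cosh^2(B/2)$, whatever the number of units.

### 4.3 Label-Dependent Partitions

Vera et al. (2019) allow a different partition for each value of a finite label $Y$. The centroid can then reveal the label.

**Corollary 2.** *Let $U=T+Z$. Suppose that $\hat T$ is obtained using, for each label $y$, a stable quantizer for the law of $T$ given $Y=y$. Then (3) and (4) hold with $H(Y|U)$ added to their right sides. The coefficient of this term cannot be reduced.*

The extra term is at most the expected cross-entropy of any decoder.

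## 5 Summary and Concluding Remarks

Centroids can create information, and neither convergence of Lloyd's algorithm nor nearly optimal distortion limits the relative increase. Stability under the relocation of one centroid does limit it, with a sharp leading-order cost of a factor two in noise amplitude.

We have not determined whether the logarithm in (3) is necessary. The smallest noise factor giving an inequality without remainder lies between $2$ and $48$. At unchanged noise, the worst ratio $\mathcal I_1(\hat T)/\mathcal I_1(T)$ in the limit of large information lies between $12/7$ and $4$.

# Appendix

### Notation and conventions

Logarithms are natural, $\mathcal D$ is the Kullback-Leibler divergence, and $s_+=\max(s,0)$. For $t\in\mathcal K_k$, write $c(t)=c_k$ and $p(t)=p_k$. The index of the cell containing $T$ is $\kappa$. The vectors $Z,Z',Z_0$ are standard Gaussian and independent of each other and of the data.

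After changing a stable quantizer on a null set, we may assume that $c(t)$ is a nearest centroid for every $t$. The function $d(t)=\|t-c(t)\|$ is then $1$-Lipschitz.

## A Proof of Theorem 1

We first extract two inequalities from stability.

**Lemma 1.** *For every $k$ and $z$,*

$$
p_k\|z-c_k\|^2\ge\int_{\mathcal K_k^c}\big(d(t)^2-\|t-z\|^2\big)_+\,dP(t).\tag{7}
$$

*Moreover, for every $j\ne k$,*

$$
p_k\|z-c_k\|^2\ge\int_{\mathcal K_k}\big(\|t-z\|^2-\|t-c_j\|^2\big)_+\,dP(t).\tag{8}
$$

*Proof.* Moving $c_k$ to $z$ with all assignments fixed raises the distortion by exactly $p_k\|z-c_k\|^2$. Each right side is a saving that can then be obtained by reassigning points. By (2), the saving cannot exceed the increase. ∎

Next we count how often quantization more than doubles the distance to a given point $a$. Define

$$
\omega_a(t)=\Big(1-\frac{4\|t-a\|^2}{\|c(t)-a\|^2}\Big)_+,
$$

with $\omega_a(t)=0$ if $c(t)=a$. Then $0\le\omega_a\le1$ and

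$$
(1-\omega_a(t))\,\|c(t)-a\|^2\le4\|t-a\|^2.\tag{9}
$$

**Lemma 2 (Counting inequality).** *For every $a\in\mathbb R^m$,*

$$
\int\frac{\omega_a(t)}{p(t)}\,dP(t)\le3.
$$

*Proof.* Put $M_k=\|c_k-a\|$ and $w_k=\mathbb E[\omega_a(T)\mid\kappa=k]$. The integral equals $\sum_kw_k$. If $t\in\mathcal K_k$ and $\omega_a(t)>0$, then $\xi=2\|t-a\|/M_k<1$, and

$$
d(t)^2-\|t-a\|^2=M_k^2-2\langle t-a,c_k-a\rangle\ge M_k^2(1-\xi)\ge\tfrac12M_k^2\,\omega_a(t).
$$

Choose $j$ minimizing $p_jM_j^2$, and apply (7) to cell $j$ with $z=a$:

$$
p_jM_j^2\ge\tfrac12\sum_{k\ne j}p_kM_k^2w_k.
$$

If $M_j=0$, every $w_k$ vanishes. Otherwise minimality gives $\sum_{k\ne j}w_k\le2$, while $w_j\le1$. ∎

The third step compares $U=T+Z$ with $V=\hat T+2Z'$ under a conditional law of the source. For a probability measure $\nu\ll P$ and an observation $O$, set

$$
\mathcal G(T;O)=\mathcal D(\nu\|P)+I_\nu(T;O),\qquad
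\mathcal G(\kappa;O)=\mathcal D(\nu_\kappa\|P_\kappa)+I_\nu(\kappa;O).
$$

Here $I_\nu$ is computed with $T\sim\nu$, and $\nu_\kappa,P_\kappa$ are the induced laws of the cell index. The functions $c$ and $p$ remain those of $P$.

**Lemma 3.** *Let $f=d\nu/dP$ vanish outside a set $\Omega$.*

*(i) We have $\mathcal G(\kappa;V)\le\mathcal G(T;U)+\log\int_\Omega dP/p$.*

*(ii) Suppose that $f$ is bounded above and away from zero on $\Omega$. Suppose also that, for some $a_0$ and $J\ge1$, every $t\in\Omega$ satisfies $\|t-a_0\|\le J$ and $\|c(t)-a_0\|\le4J$. Then*

$$
\mathcal G(\kappa;V)\le\mathcal G(T;U)+2\log J+\tfrac72.
$$

*Proof.* Since $I_\nu(\kappa;V)\le H_\nu(\kappa)$,

$$
\mathcal G(\kappa;V)\le\mathbb E_\nu\log\frac1p=\mathcal D(\nu\|P)+\mathbb E_\nu\log\frac1{pf}.
$$

Jensen's inequality gives (i).

For (ii), put $\beta(t)=J^2p(t)$. If $\int_\Omega dP/\beta\le1$, part (i) suffices. Assume that this integral exceeds one.

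*A capped information.* For $0<\tau<1$, let

$$
O_\tau=(T+\sqrt{v_1}Z,\ \hat T+\sqrt{v_2}Z'),\qquad v_1=\frac1{1-\tau},\quad v_2=\frac4\tau.
$$

Let $h_t(o)$ be $f(t)$ times the density of $O_\tau$ given $T=t$. Thus $\bar h=\int h_t\,dP$ is the density of $O_\tau$ under $\nu$. Our assumption ensures that, for every $o$, there is a unique $r=r(o,\tau)>0$ with

$$
\int_\Omega\frac{h_t}{r+\beta h_t}\,dP=1.\tag{10}
$$

It is smooth by the implicit function theorem, and (10) implies $r\le\bar h$. Define

$$
g(h,r)=h\log\frac h{r+\beta h},\qquad G=r+\int_\Omega g(h_t,r)\,dP,\qquad \Gamma(\tau)=\int G\,do,
$$

where $g$ depends on $t$ through $\beta$, and $g(0,r)=0$. The logarithm in $g$ plays the role of an information density capped at $\log(1/\beta)$. We have

$$
g_r=-\frac h{r+\beta h},\qquad g_{hh}=\frac{r^2}{h(r+\beta h)^2},\qquad g_{hr}=-\frac r{(r+\beta h)^2}.
$$

In particular, (10) says that $r$ minimizes the expression defining $G$, which is convex in $r$.

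We claim that

$$
\mathcal G(\kappa;O_\tau)-2\log J\le\Gamma(\tau)\le\mathcal G(T;O_\tau)+1.\tag{11}
$$

For the upper bound, replace $r$ by $\bar h$ and drop $\beta h_t$ from the denominator. For the lower bound, let $\bar h_k=p_k^{-1}\int_{\mathcal K_k}h_t\,dP$. The function $g$ is convex in $h$, the function $\beta$ is constant on each cell, and $p_k\bar h_k\le\bar h$. Hence

$$
G\ge r+\sum_kp_k\bar h_k\log\frac{\bar h_k}{r+J^2\bar h}
\ge\sum_kp_k\bar h_k\log\frac{\bar h_k}{\bar h}-2\bar h\log J.
$$

The last step uses $\log(J^2+s)\le2\log J+s$. Integration proves (11).

*Differentiation.* Introduce the weights and unnormalized variances

$$
w(t)=\frac{h_tr^2}{(r+\beta h_t)^2},\qquad
\mathrm{Var}_w(\phi)=\min_b\int_\Omega w(t)\|\phi(t)-b\|^2\,dP(t).
$$

For differentiation in one coordinate of $o$, write $\partial h_t=h_t\phi(t)$ and $\partial r=rb$. Differentiating (10) gives $\int w(\phi-b)\,dP=0$, so $b$ is the weighted mean of $\phi$. Equation (10) also gives $\partial G=\int g_h\,\partial h_t\,dP$. Differentiating again,

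$$
\partial^2G=\int g_h\,\partial^2h_t\,dP+\int w\phi(\phi-b)\,dP
=\int g_h\,\partial^2h_t\,dP+\mathrm{Var}_w(\phi).
$$

In the two blocks of $o=(o_1,o_2)$, the logarithmic gradients of $h_t$ are $(t-o_1)/v_1$ and $(c(t)-o_2)/v_2$. Moreover,

$$
\partial_\tau G=\int g_h\,\partial_\tau h_t\,dP,\qquad
\partial_\tau h_t=\tfrac12(v_1'\Delta_{o_1}+v_2'\Delta_{o_2})h_t.
$$

We integrate over $o$, using $\int\Delta_{o_i}G\,do=0$, $v_1'/v_1^2=1$ and $v_2'/v_2^2=-1/4$:

$$
\Gamma'(\tau)=\frac12\int\Big[\frac14\mathrm{Var}_w(c)-\mathrm{Var}_w(t)\Big]do.\tag{12}
$$

To justify these operations, let $r_0>0$ solve $\int_\Omega dP/(r_0+\beta)=1$. Then $r_0\inf_\Omega h_t\le r\le r_0\sup_\Omega h_t$. The boundedness assumptions imply $|\log(h_t/r)|\le C(1+\|o\|)$, uniformly on $\Omega$ and locally uniformly in $\tau$. Thus $G$ and all the derivatives above have Gaussian decay in $o$.

*Bounding the derivative.* Let $a$ be the weighted mean of $t$. Then $\|a-a_0\|\le J$, so $\|c(t)-a\|\le5J$ on $\Omega$. Also $w\le r/(4\beta)$, because $(r+\beta h_t)^2\ge4r\beta h_t$. By (9) and Lemma 2,

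$$
\begin{aligned}
\frac14\mathrm{Var}_w(c)-\mathrm{Var}_w(t)
&\le\int_\Omega w\Big(\frac14\|c(t)-a\|^2-\|t-a\|^2\Big)dP\\
&\le\frac{25J^2}4\int_\Omega w\,\omega_a\,dP
\le\frac{25r}{16}\int\frac{\omega_a}p\,dP\le\frac{75}{16}\bar h.
\end{aligned}
$$

Therefore $\Gamma'\le75/32<5/2$. By (11), for $0<\tau_0<\tau_1<1$,

$$
\mathcal G(\kappa;O_{\tau_1})\le\mathcal G(T;O_{\tau_0})+2\log J+\tfrac72.
$$

Finally, Lemma 5 gives $I_\nu(T;O_{\tau_0})\le I_\nu(T;U)+2J^2\tau_0$ and $I_\nu(\kappa;O_{\tau_1})\ge\tau_1I_\nu(\kappa;V)$. Let $\tau_0\to0$ and $\tau_1\to1$. ∎

We now localize an arbitrary source using side information.

*Proof of (3).* Put $\varepsilon=1/(1+I)$, $S_0=\sqrt\varepsilon\,T+Z_0$ and $a_0=\mathbb E[T\mid S_0]$. The pair $(S_0,U)$ is equivalent to one observation with signal-to-noise ratio $1+\varepsilon$. Lemma 5 gives

$$
I(T;S_0,U)\le(1+\varepsilon)I\le I+1,\qquad \mathbb E\|T-a_0\|^2\le2I/\varepsilon=2I(1+I).
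$$

Set $J=0$ if $\|\hat T-a_0\|>4\|T-a_0\|$, and $J=1+\lfloor\|T-a_0\|\rfloor$ otherwise. Then

$$
1+\mathbb EJ\le2+\sqrt2\,(I+\tfrac12)\le3(1+I).
$$

The maximum entropy property of the geometric law gives $H(J)\le1+\log(1+\mathbb EJ)$.

Condition on $S=(S_0,J)$. The conditional law $\nu$ of $T$ has $P$-density proportional to $\mathbf 1_\Omega(t)e^{-\|S_0-\sqrt\varepsilon t\|^2/2}$, where $\Omega$ is the set of points producing the observed value of $J$.

If $J\ge1$, Lemma 3(ii) applies. If $J=0$, then $\omega_{a_0}\ge3/4$ on $\Omega$, so Lemma 2 gives $\int_\Omega dP/p\le4$ and Lemma 3(i) applies. In both cases,

$$
\mathcal G(\kappa;V)\le\mathcal G(T;U)+2\log(1+J)+\tfrac72.
$$

Averaging over $S$ and using the chain rule,

$$
\begin{aligned}
\mathcal I_2(\hat T)\le I(\kappa;S,V)
&\le I(T;S,U)+2\log(1+\mathbb EJ)+\tfrac72\\
&\le I+1+H(J)+2\log(1+\mathbb EJ)+\tfrac72\\
&\le I+3\log(1+I)+3\log3+\tfrac{11}2.
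\end{aligned}
$$

The constant is less than $9$. ∎

For (4), we show that the quantizer satisfies the same inequality for masses of balls as a $24$-Lipschitz map.

**Lemma 4.** *For every $t$ and $r>0$,*

$$
\mathbb P(\|T-t\|\le r)\le\mathbb P(\|\hat T-c(t)\|\le24r).
$$

*Proof.* If $d(t)\le11r$, every $t'$ with $\|t'-t\|\le r$ satisfies

$$
\|c(t')-c(t)\|\le d(t')+r+d(t)\le24r.
$$

Otherwise put $s=d(t)/11>r$, let $t\in\mathcal K_k$, and let $B$ be the closed ball of radius $s$ about $t$. It suffices to prove $P(B)\le p_k$. This is clear if $B\subset\mathcal K_k$, so suppose that $B$ meets another cell $\mathcal K_j$. Since $d\le12s$ on $B$, we have $\|t-c_j\|\le13s$.

First obtain $z$ by moving $c_k$ a distance $4s$ toward $t$. Every $t'\in B$ has $d(t')\ge10s$ and $\|t'-z\|\le8s$. Inequality (7) gives

$$
P(B\setminus\mathcal K_k)\le\tfrac{16}{36}p_k.
$$

Next obtain $z$ by moving $c_k$ a distance $10s$ directly away from $t$. Every $t'\in B$ has $\|t'-z\|\ge20s$ and $\|t'-c_j\|\le14s$. Inequality (8) gives

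$$
P(B\cap\mathcal K_k)\le\tfrac{100}{204}p_k.
$$

Both fractions are less than one half. ∎

*Proof of (4).* Define

$$
\Phi_T(s)=-\int\log\Big(\int e^{-s\|t-t'\|^2}dP(t')\Big)dP(t),
$$

and define $\Phi_{\hat T}$ in the same way. For each $t$, Lemma 4 says that $\|\hat T-c(t)\|/24$ is stochastically smaller than $\|T-t\|$. Hence

$$
\Phi_{\hat T}(s/576)\le\Phi_T(s).\tag{13}
$$

For Gaussian noise of variance $\sigma^2$, the two divergences in (6) equal $\|t-t'\|^2/(8\sigma^2)$ and $\|t-t'\|^2/(2\sigma^2)$. Since $2\cdot48^2=8\cdot576$, Lemma 6 yields

$$
\mathcal I_{48}(\hat T)\le\Phi_{\hat T}\Big(\frac1{8\cdot576}\Big)\le\Phi_T(1/8)\le\mathcal I_1(T).\qquad∎
$$

**Remark 2.** Interpolating in a space of twice the dimension follows Bezdek and Connelly (2002) and Aishwarya and Li (2025). If $c$ were $2$-Lipschitz, (12) would be nonpositive without any cap, recovering the Shannon case of the latter result. For a discontinuous quantizer, the cap supplies the bound $w\le r/(4\beta)$ that allows Lemma 2 to replace the Lipschitz condition.

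## B Proofs of the Other Results

### B.1 Proof of Theorem 2

Take a joint law of $(T,A)$ with $\mathbb E\|T-A\|^2\le D$. Given $(T,A)$, set $B=\hat T$ with probability $\omega_A(T)$, and $B=A$ otherwise. By (9), $\mathbb E\|\hat T-B\|^2\le4D$.

Let $P^0_{\kappa B}$ be the law obtained by applying the same rule to independent $T$ and $A$ with the same marginals. Put $b_k=\int\mathbb E[\omega_a(T)\mid\kappa=k]\,dP_A(a)$. For every $k$,

$$
P^0_{B|\kappa=k}\le\zeta:=P_A+\sum_jb_j\delta_{c_j}.
$$

Lemma 2 shows that $\zeta$ has total mass at most $4$. Data processing and the variational bound on mutual information give

$$
I(T;A)\ge\mathcal D(P_{\kappa B}\|P^0_{\kappa B})
\ge\mathbb E\log\frac{dP_{B|\kappa}}{d\zeta}(B)\ge I(\kappa;B)-\log4.
$$

Since $R_{\hat T}(4D)\le I(\kappa;B)$, taking the infimum over $A$ proves (5). ∎

### B.2 Proof of Theorem 3

Let $i$ be uniform on $\{1,\dots,K\}$, and let $e_1,\dots,e_K$ be orthonormal. Independently, let $W=\ell>1$ with probability $\theta$ and $W=1$ otherwise. Consider the source $We_i$, and suppose that

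$$
\theta\ell^2\le(\mathbb EW)^2.\tag{14}
$$

We first check that partitioning by $i$ is optimal. Condition (14) and $\mathbb EW\ge1$ give

$$
\big(\mathbb E[W\mathbf 1_{W\in A}]\big)^2\le\mathbb P(W\in A)(\mathbb EW)^2\qquad\text{for every }A\subset\{1,\ell\}.
$$

Summing over the orthogonal rays, every cell $\mathcal K$ satisfies

$$
\frac{\|\mathbb E[We_i\mathbf 1_{\mathcal K}]\|^2}{P(\mathcal K)}\le\frac{(\mathbb EW)^2}K.
$$

The distortion is $\mathbb EW^2$ minus the sum of these quantities over cells. It is therefore at least $\mathbb EW^2-(\mathbb EW)^2$, which the partition by $i$ attains.

**(a)** Take $\ell=2$, so that (14) holds for every $\theta$. Choose $\theta,\gamma\in(0,1)$ with $\gamma(1+\theta)>\sigma$, and put $T=\gamma\sqrt{2\log K}\,We_i$. Conditioning on $W$ and using Lemma 5 when $W=1$,

$$
\mathcal I_1(T)\le\log2+\big(\theta+(1-\theta)\gamma^2\big)\log K.
$$

The coefficient of $\log K$ is less than one. On the other hand, $\hat T=\gamma\,\mathbb E[W]\sqrt{2\log K}\,e_i$ and $\gamma\,\mathbb EW>\sigma$. The largest coordinate of $\hat T+\sigma Z$ therefore identifies $i$ with probability tending to one. Fano's inequality gives $\mathcal I_\sigma(\hat T)=(1-o(1))\log K$.

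For $\sigma=1$, take instead $\ell=3$, $\theta=1/4$ and $\gamma>2/3$. Condition (14) holds, and $\theta+(1-\theta)\gamma^2\to7/12$ as $\gamma\downarrow2/3$.

**(b)** Fix $\sigma\in(0,2)$. Take $T=We_i$ with $\ell=2$ and $\theta\in(0,1)$ satisfying $1+\theta>\sigma$. Put $D=1-\theta$. Reproducing $T$ exactly when $W=2$, and by zero otherwise, gives

$$
R_T(D)\le\theta\log K+\log2.
$$

Suppose that $\mathbb E\|\hat T-A\|^2\le\sigma^2D$, and let $\pi$ be the posterior probability vector of $i$ given $A$. The minimum mean-square error is $(1+\theta)^2(1-\mathbb E\|\pi\|^2)$, and $\max_k\pi_k\ge\|\pi\|^2$. Thus $i$ can be guessed with error probability at most

$$
\delta=\frac{\sigma^2(1-\theta)}{(1+\theta)^2}<1-\theta.
$$

Fano's inequality gives $R_{\hat T}(\sigma^2D)\ge(1-\delta)\log K-\log2$. Hence $R_{\hat T}(\sigma^2D)-R_T(D)\to\infty$.

**(c)** Choose $N>K$ with $(1-K/N)^{-1}<1+\eta$. Adjoin orthonormal vectors $e'_1,\dots,e'_N$, orthogonal to all the $e_k$, and let $i'$ be an independent uniform index. Define

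$$
T=\begin{cases}\theta e_i&\text{with probability }1-\theta,\\ \theta^{-2}e_i+\theta^{-3}e'_{i'}&\text{with probability }\theta.\end{cases}
$$

Partition by $i$. The centroids are $\alpha e_i+v$, where $\alpha=\theta^{-1}+\theta(1-\theta)$ and $v$ is a common vector in the span of the $e'_j$. Every support point is strictly closest to its own centroid, so this is a Lloyd fixed point.

As $\theta\to0$, its distortion is at most $\mathbb E\|T\|^2=(1+o(1))\theta^{-5}$. Any $K$-point quantizer for the uniform law on $N$ orthonormal vectors has distortion at least $1-K/N$. Projecting onto the span of the $e'_j$ therefore shows that the optimal distortion for $T$ is at least $\theta^{-5}(1-K/N)$.

Finally, with $H_b$ the binary entropy,

$$
\mathcal I_1(T)\le H_b(\theta)+\theta\log(KN)+\theta^2/2\to0,
$$

whereas $\alpha\to\infty$ gives $\mathcal I_\sigma(\hat T)\to\log K$. A sufficiently small $\theta$ meets all the requirements. ∎

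### B.3 Proofs of the Corollaries

For Corollary 1, Jensen's inequality gives $\Phi_{\hat T}(\gamma s)\le\gamma\Phi_{\hat T}(s)$ when $\gamma\ge1$. The centroids lie in $\Theta$, so Lemma 6 and (13) imply

$$
\mathcal I(P_{\hat T};q)\le\Phi_{\hat T}(b)\le\frac{576b}a\Phi_{\hat T}\Big(\frac a{576}\Big)\le\frac{576b}a\Phi_T(a)\le\frac{576b}a\,\mathcal I(P;q).
$$

For Corollary 2, any $V=\hat T+\sigma Z'$ satisfies $I(\hat T;V)\le H(Y)+I(\hat T;V|Y)$. Apply Theorem 1 within each class, and use concavity of the logarithm together with

$$
H(Y)+I(T;U|Y)=H(Y|U)+I(T;U),\qquad I(T;U|Y)\le I(T;U).
$$

For necessity, take $Y$ uniform and one cell per label. Let $T=\theta^{-2}e_Y$ with probability $\theta$, and $T=0$ otherwise. Then $\hat T=\theta^{-1}e_Y$. As $\theta\to0$, we have $\mathcal I_1(T)\to0$, while $\mathcal I_\sigma(\hat T)$ and $H(Y|U)$ both tend to $H(Y)$, which can be arbitrarily large. ∎

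## C Auxiliary Results

**Lemma 5 (Guo et al., 2005).** *If $\mathbb E\|T\|^2<\infty$, then $F(s)=I(T;\sqrt s\,T+Z)$ is continuous and concave on $[0,\infty)$, with $F(0)=0$ and*

$$
F'(s)=\tfrac12\,\mathbb E\big\|T-\mathbb E[T\mid\sqrt s\,T+Z]\big\|^2.
$$

*In particular, $sF'(s)\le F(s)\le\frac s2\mathbb E\|T-a\|^2$ for every fixed $a$.*

**Lemma 6 (Haussler and Opper, 1997).** *For an input law $P$ and a channel with densities $q_t$,*

$$
-\int\log\Big(\int\!\!\int\sqrt{q_t(u)q_{t'}(u)}\,du\,dP(t')\Big)dP(t)
\le\mathcal I(P;q)\le
-\int\log\Big(\int e^{-\mathcal D(q_t\|q_{t'})}dP(t')\Big)dP(t).
$$
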